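# A direct Lyapunov proof of USGES for 3-D adaptive line-of-sight (ALOS) guidance under slow or limited speed variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coates and Fossen recently stated that the 3-D adaptive line-of-sight (ALOS) guidance law is uniformly semiglobally exponentially stable (USGES) for all positive gains and every speed that varies between two positive bounds. Their proof combines two earlier planar stability results with a perturbation argument. We give a short, self-contained proof that replaces these ingredients with one explicit Lyapunov function and one completed square. Like theirs, it assumes ideal autopilots and constant crab angles. We also assume that the projection keeps the estimation errors below $\pi/2$, and that the total and horizontal speeds stay between positive bounds and vary either slowly or within an explicit gain-dependent range. Constant and sufficiently slow speeds are covered for all gains, and arbitrary speed variations within the bounds are covered for small gains. The printed statement is false without conditions of this kind: a periodic speed can make the origin unstable, and an oversized projection set admits solutions that do not converge.

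*Key words:* Guidance systems; path following; adaptive control; Lyapunov methods; parametric resonance.

## 1 Introduction

Line-of-sight guidance laws compensate for drift by integrating the track error or by estimating the crab angle. Uniform semiglobal exponential stability (USGES) results are available in the plane for both designs (Wiig et al., 2015; Fossen et al., 2015; Fossen, 2023). Fossen and Aguiar (2024) extended the adaptive line-of-sight (ALOS) law to 3-D.

Coates and Fossen (2025) then redefined the vertical crab angle so that the coupling between the horizontal and vertical channels vanishes at the origin. Their Theorem 1 asserts USGES of the closed loop for all positive gains whenever $0<U_{\min}\le U(t)\le U_{\max}$. Its proof is brief because the two planar USGES statements are imported from Fossen and Aguiar (2024) and joined by a perturbation lemma of Khalil (2002). However, the theorem limits neither the variation of the speed nor the size of the projection set, and it is false unless both are limited.

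This paper supplies the missing hypotheses and proves the theorem from first principles. The contributions are: (1) an explicit strict Lyapunov function for one ALOS channel, projection included; (2) a direct proof of USGES, with an overshoot constant independent of the initial state, for estimation errors bounded below $\pi/2$ and positively bounded speeds that vary slowly or within an explicit range; and (3) counterexamples showing that the speed condition and the projection condition cannot be removed. The stability proof uses no planar stability result, excitation argument, converse theorem or cascade theorem. Section 2 recalls the model, Section 3 constructs the Lyapunov function and Section 4 proves the theorem. Section 5 gives the counterexamples, Section 6 treats curved paths and Section 7 concludes.

## 2 Kinematic preliminaries

We use the model of Coates and Fossen (2025). A straight path has azimuth $\pi_h$ and elevation $\pi_v$. The vehicle has yaw $\psi$, pitch $\theta$, speed $U$, course $\chi$, flight-path angle $\gamma\in(-\pi/2,\pi/2)$ and horizontal speed $U_h=U\cos\gamma$. The crab angles are $\beta_c=\chi-\psi$ (modulo $2\pi$) and $\alpha_c=\theta-\gamma$. The cross-track error $y$ and the vertical-track error $z$ obey

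$$\dot y=U_h\sin(\psi+\beta_c-\pi_h),\tag{1}$$

$$\dot z=-U\sin(\theta-\alpha_c-\pi_v)+U_h\sin\pi_v\,\big(\cos(\psi+\beta_c-\pi_h)-1\big).\tag{2}$$

Let $\hat\vartheta$ estimate a constant $\vartheta$ with $|\vartheta|\le M$, and let $\hat M>M>0$. The ALOS law uses the standard projection (Krstić et al., 1995; Fossen and Aguiar, 2024; see also Yang et al., 2026)

$$\operatorname{Proj}(\hat\vartheta,e)=(1-m)e,\qquad 
m=\begin{cases}\min\Big\{1,\dfrac{\hat\vartheta^2-M^2}{\hat M^2-M^2}\Big\},&|\hat\vartheta|>M\text{ and }\hat\vartheta e>0,\\[4pt] 0,&\text{otherwise.}\end{cases}\tag{3}$$

This map is locally Lipschitz. It never points outward when $|\hat\vartheta|\ge\hat M$, so an estimate that starts in $[-\hat M,\hat M]$ stays there. If $m\neq0$, then $e$ has the sign of $\hat\vartheta$ and $\vartheta-\hat\vartheta$ has the opposite sign. Hence

$$m\ge0,\qquad m\,e\,(\vartheta-\hat\vartheta)\le0 .\tag{4}$$

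An initial state is *admissible* if each estimate starts in its interval $[-\hat M,\hat M]$.

**Definition 1 (USGES; cf. Loría and Panteley, 2004).** The origin $\boldsymbol\xi=0$ is USGES if for every $r>0$ there are $C_r,\sigma_r>0$ such that $\|\boldsymbol\xi(t)\|\le C_r\|\boldsymbol\xi(t_0)\|e^{-\sigma_r(t-t_0)}$ for all $t\ge t_0\ge0$ and all admissible initial states with $\|\boldsymbol\xi(t_0)\|\le r$.

Below, a *constant* depends only on the design parameters and the stated bounds, never on $t_0$ or on the solution. Two nonnegative quantities are *equivalent* if each is at most a constant multiple of the other. Differential inequalities hold almost everywhere.

## 3 A strict Lyapunov function for one channel

Both channels of the closed loop will take the form

$$\dot x=\frac{u}{\Delta}\,\ell\,c\,(b-x)+d,\qquad \dot a=-k\Delta\,\ell\,(1-m)\,x,\tag{5}$$

where

$$b=\tan a,\qquad c=\cos a,\qquad \ell=(1+x^2)^{-1/2}.$$

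Here $x$ is the track error divided by the look-ahead distance $\Delta>0$, $a$ is the estimation error and $k>0$ is the adaptive gain. The signals $u,d,m$ are bounded and measurable, and

$$|a|\le\bar a<\pi/2,\qquad m\ge0,\qquad mxa\le0,\qquad 0<u_{\min}\le u\le u_{\max}.$$

Put $c_0=\cos\bar a$, and measure the speed range by

$$\kappa=\Delta\sqrt k\,\big(u_{\min}^{-1/2}-u_{\max}^{-1/2}\big).\tag{6}$$

**Lemma 1.** *There is a constant $\varepsilon>0$ with the following property. Suppose that either*

*(a) $\kappa^2<\cos^3\bar a$ (limited variation), or*

*(b) $u$ is Lipschitz and $|\dot u|\le\varepsilon$ (slow variation).*

*Then there is a function $W(t,x,a)$, equivalent to $\|(x,a)\|$ and locally Lipschitz in time along solutions of (5), such that for a constant $\mu>0$*

$$\dot W\le-\mu\,\ell\,W+|d|.\tag{7}$$

**Proof.** Let $q=k\Delta^2/(c_0^3u)$, and let $[q_1,q_2]$ be its range as $u$ runs over $[u_{\min},u_{\max}]$. Set $\rho=\sqrt{q_1q_2}$ in case (a) and $\rho=q$ in case (b). Define $W=\sqrt V$, where

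$$V=x^2+\lambda\,(F-2xb),\qquad \lambda=\frac1{1+2\rho},\qquad F=\frac{4(1-\cos a)}{c_0^3}.\tag{8}$$

*Size.* From $\sin^2a\le2(1-\cos a)\le b^2$ and $c\ge c_0$ we get $2b^2\le F\le2b^2/c_0^3$. Since $1/(1+2q_2)\le\lambda\le1$,

$$V\ge(x-\lambda b)^2+\lambda b^2,\tag{9}$$

and $V$ is equivalent to $x^2+b^2$, hence to $x^2+a^2$. The partial derivatives of $V$ in $(x,a,\lambda)$ are locally $O(\sqrt V)$, so $W$ is locally Lipschitz.

*Derivative.* We have

$$\partial_xV=2\lambda\big((1+2\rho)x-b\big),\qquad \partial_aV=2\lambda c\Big(\frac{2b}{c_0^3}-\frac{x}{c^3}\Big).$$

By (9), $|\partial_xV|\le2W$. Since $mxb\le0$ and $mx^2\ge0$, we have $mx\,\partial_aV\le0$, so the projection can only decrease $\dot V$. Using $k\Delta=c_0^3qu/\Delta$ and $c_0\le c$, we obtain

$$\dot V\le-\frac{2\lambda uc}{\Delta}\,\ell\,S+2W|d|+\dot\lambda\,(F-2xb),\tag{10}$$

where

$$\begin{aligned}S&=\big((1+2\rho)x-b\big)(x-b)+2qxb-qx^2\\&=\big(b-(1+\rho-q)x\big)^2+\big(q-(q-\rho)^2\big)x^2 .\end{aligned}\tag{11}$$

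In case (b) the last coefficient equals $q$. In case (a), both $q$ and $\rho$ lie between $\sqrt{qq_1}$ and $\sqrt{qq_2}$, so

$$(q-\rho)^2\le q\,(\sqrt{q_2}-\sqrt{q_1})^2=q\,\kappa^2/c_0^3<q.$$

Thus, in either case, $S$ is positive definite in $(x,b)$, uniformly for $q\in[q_1,q_2]$. Choose a constant $\mu>0$ such that $2\lambda ucS/\Delta\ge3\mu V$.

*The last term of (10).* It vanishes in case (a). In case (b), $|\dot\lambda|=2\lambda^2q|\dot u|/u\le\varepsilon/u_{\min}$. Put $n=\sqrt{x^2+b^2}$. The inequality $b^2(1+x^2)\le(1+b^2)n^2$ gives $|b|\le\ell n/c_0$, and so

$$|F-2xb|\le4|b|n/c_0^3\le4\ell n^2/c_0^4 .$$

For a small enough constant $\varepsilon$, the last term of (10) is therefore at most $\mu\ell V$.

In both cases $\dot V\le-2\mu\ell V+2W|d|$, which gives (7) where $W>0$. Where $W=0$, the function $W$ is at a minimum, so $\dot W=0$ whenever the derivative exists. ∎

### 3.1 Comparison with earlier constructions

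The usual adaptive-control energy is the squared track error plus a speed-weighted penalty on the estimation error; see, e.g., Qi et al. (2024) for an ALOS variant. At constant speed its derivative is only semidefinite, so exponential convergence needs a further argument. The cross term in (8) removes that step. At constant speed, (11) reads simply $S=(b-x)^2+qx^2$.

The devices behind the construction are classical. They are the cross term for a damped pendulum, the use of $\sqrt V$ for perturbed systems, and the weighted sum used in Section 4 (Khalil, 2002, Example 4.4 and Sections 9.3 and 9.5). For the linearized channel, the condition $\kappa<1$ is the circle criterion, whose link with common quadratic Lyapunov functions is discussed by Shorten et al. (2004). What we add is the particular function (8), which handles the trigonometric terms, the projection and the varying speed together.

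## 4 ALOS guidance law for 3-D path following

The guidance law of Fossen and Aguiar (2024), with $\Delta_h,\Delta_v,k_h,k_v>0$, is

$$\psi_d=\pi_h-\hat\beta_c-\arctan\frac y{\Delta_h},\qquad \dot{\hat\beta}_c=\frac{k_h\Delta_h}{\sqrt{\Delta_h^2+y^2}}\operatorname{Proj}(\hat\beta_c,y),\tag{12}$$

$$\theta_d=\pi_v+\hat\alpha_c+\arctan\frac z{\Delta_v},\qquad \dot{\hat\alpha}_c=\frac{k_v\Delta_v}{\sqrt{\Delta_v^2+z^2}}\operatorname{Proj}(\hat\alpha_c,z).\tag{13}$$

The first two assumptions are those of Coates and Fossen (2025). They phrase the second as $\dot\alpha_c,\dot\beta_c\approx0$ and set these derivatives to zero in the closed loop they analyze.

**Assumption 1.** The autopilots are ideal: $\psi=\psi_d$ and $\theta=\theta_d$.

**Assumption 2.** The crab angles $\alpha_c$ and $\beta_c$ are constant.

With $\tilde\alpha_c=\alpha_c-\hat\alpha_c$ and $\tilde\beta_c=\beta_c-\hat\beta_c$, substitution into (1)–(2) gives their system

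$$\Sigma_1:\quad\dot z=U\sin\Big(\tilde\alpha_c-\arctan\frac z{\Delta_v}\Big)+g,\qquad \dot{\tilde\alpha}_c=-\dot{\hat\alpha}_c,\tag{14}$$

$$\Sigma_2:\quad\dot y=U_h\sin\eta,\qquad \dot{\tilde\beta}_c=-\dot{\hat\beta}_c,\tag{15}$$

where

$$\eta=\tilde\beta_c-\arctan\frac y{\Delta_h},\qquad g=U_h\sin\pi_v\,(\cos\eta-1).$$

As in their formulation, $U$ and $U_h$ enter $\Sigma_1$–$\Sigma_2$ as time-varying signals. The next two assumptions are the ones we add.

**Assumption 3.** The projection bounds satisfy $|\alpha_c|\le M_\alpha$, $|\beta_c|\le M_\beta$ and

$$\bar a_1:=|\alpha_c|+\hat M_\alpha<\pi/2,\qquad \bar a_2:=|\beta_c|+\hat M_\beta<\pi/2.$$

**Assumption 4.** The speeds $U$ and $U_h$ are measurable, and each stays between two positive bounds. Each satisfies (a) or (b) of Lemma 1, with $(u,\Delta,k,\bar a)$ equal to $(U,\Delta_v,k_v,\bar a_1)$ and $(U_h,\Delta_h,k_h,\bar a_2)$, respectively.

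**Theorem 1 (USGES of the ALOS guidance law).** *Let $\Delta_h,\Delta_v,k_h,k_v>0$ and $\boldsymbol\xi=[z,\tilde\alpha_c,y,\tilde\beta_c]^\top$. Under Assumptions 1–4 there are constants $C,\sigma>0$ such that every solution of $\Sigma_1$–$\Sigma_2$ with an admissible initial state satisfies*

$$\|\boldsymbol\xi(t)\|\le C\,\|\boldsymbol\xi(t_0)\|\exp\Big(-\frac{\sigma\,(t-t_0)}{1+\|\boldsymbol\xi(t_0)\|}\Big),\qquad t\ge t_0.\tag{16}$$

*In particular, the origin is USGES.*

**Proof.** The right-hand side is bounded and locally Lipschitz in the state, so solutions exist for all $t\ge t_0$. The projection keeps $|\tilde\alpha_c|\le\bar a_1$ and $|\tilde\beta_c|\le\bar a_2$. Since $\sin(a-\arctan x)=\ell c\,(b-x)$ and (4) holds, $\Sigma_1$ and $\Sigma_2$ have the form (5) with

$$(x_1,a_1,d_1)=(z/\Delta_v,\ \tilde\alpha_c,\ g/\Delta_v),\qquad (x_2,a_2,d_2)=(y/\Delta_h,\ \tilde\beta_c,\ 0).$$

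Let $W_1,W_2$ be given by Lemma 1, and let $\mu$ be the smaller of their two rates.

We have $|\eta|\le\pi/2+\bar a_2<\pi$, so $\tan(\eta/2)$ is bounded. Moreover,

$$1-\cos\eta=\tan(\eta/2)\sin\eta,\qquad |\sin\eta|\le\ell_2\,|b_2-x_2|.$$

Hence $|d_1|\le L\ell_2W_2$ for a constant $L$. The function $W=W_1+(1+L/\mu)W_2$ is equivalent to $\|\boldsymbol\xi\|$, and (7) gives

$$\dot W\le-\mu\,(\ell_1W_1+\ell_2W_2)\le-\frac{\sigma_0W}{1+W}\tag{17}$$

for a constant $\sigma_0>0$. The last step holds because $1/\ell_i\le1+|x_i|$ is at most a constant multiple of $1+W$. Thus $W$ is nonincreasing, so $\dot W\le-\sigma_0W/(1+W(t_0))$. Integration yields (16). ∎

**Remark 1.** Assumption 4 places no restriction on the gains when the speeds are constant ($\kappa=0$) or vary slowly enough. It places no restriction on the rate or upper bound of the speed when $k\Delta^2\le u_{\min}\cos^3\bar a$. For example, take the ALOS tuning $\Delta=20$ m and $k=0.002$ used by Yang et al. (2026). Then (a) holds for arbitrary speed variations between $1$ and $2.5$ m/s and any $\bar a\le60^\circ$.

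**Remark 2.** On the vehicle, $U_h=U\cos\gamma$ depends on the state through $\gamma=\pi_v-\tilde\alpha_c+\arctan(z/\Delta_v)$. The proof follows one solution at a time, so (16) still holds for as long as Assumption 4 does. The assumption is then a condition on the motion. It fails if the law commands vertical flight, where the model (1)–(2) is also invalid, and it does not follow from constancy of $U$ alone.

For constant $U$ and $|\pi_v|<\pi/2$, it does hold near the origin for all gains. Choose an interval around $U\cos\pi_v$ narrow enough for (a). If $\|\boldsymbol\xi(t_0)\|$ is small, then (16) prevents $U_h$ from reaching the ends of that interval.

## 5 Necessity of additional assumptions

Some lower bound on the signal $U_h$ is needed, because $|\dot y|\le U_h$. We now show that the other added conditions cannot be dropped either. Both examples use a level path, $\pi_v=0$, with $z=\tilde\alpha_c=0$. Then $g=0$, the vehicle stays level and $U_h=U$, so only $\Sigma_2$ evolves. We write $\Delta=\Delta_h$ and $k=k_h$.

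**Proposition 1.** *Let $\alpha_c=\beta_c=0$ and $\Delta\sqrt k\,(U_{\min}^{-1/2}-U_{\max}^{-1/2})\ge4$. Then there is a smooth periodic speed with values in $(U_{\min},U_{\max})$ for which the origin of $\Sigma_1$–$\Sigma_2$ is unstable.*

**Proof.** We use the piecewise-constant parametric resonance of Meissner (1918). The projection is inactive near the origin, and the linearization of $\Sigma_2$ is

$$\dot x=\frac U\Delta(a-x),\qquad \dot a=-k\Delta x.$$

In the time $\tau=\int U\,dt/\Delta$ this becomes $x''+x'+(k\Delta^2/U)x=0$. The substitution $x=e^{-\tau/2}w$ gives

$$w''+\omega^2w=0,\qquad \omega^2=k\Delta^2/U-1/4.$$

Put $r=\Delta\sqrt{k/U_{\max}}$, $\nu=r+5/2$, $\omega_1=\nu+1$ and $\omega_2=\nu-1$. Then

$$r^2<\omega_2^2+\tfrac14<\omega_1^2+\tfrac14<(r+4)^2\le k\Delta^2/U_{\min},$$

so both speeds $U_i=k\Delta^2/(\omega_i^2+1/4)$ lie in $(U_{\min},U_{\max})$. Apply $U_1$ for a $\tau$-interval of length $\pi/(2\omega_1)$, then $U_2$ for one of length $\pi/(2\omega_2)$, and repeat. Over one period, $(w,w')$ moves from $(1,0)$ through $(0,-\omega_1)$ to $(-\omega_1/\omega_2,0)$. The linearization therefore has a Floquet multiplier $\Lambda$ with

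$$\ln|\Lambda|=\ln\frac{\nu+1}{\nu-1}-\frac\pi4\Big(\frac1{\nu+1}+\frac1{\nu-1}\Big)\ge\frac2\nu-\frac{\pi\nu}{2(\nu^2-1)}>0 .$$

The last inequality holds because $1-\nu^{-2}\ge21/25>\pi/4$.

The monodromy matrix depends continuously on $U$ in the $L^1$ norm over one period. A sufficiently fine mollification of $U$ thus keeps both the speed bounds and a multiplier outside the unit circle. By Lyapunov's linearization theorem for periodic systems, such a multiplier makes the origin unstable. ∎

This example meets every hypothesis printed in Theorem 1 of Coates and Fossen (2025). For any $U_{\min}<U_{\max}$, it applies to all sufficiently large gains. As a numerical check of the mechanism, take $k\Delta^2=17$ m/s and alternate between the speeds $68/65$ and $4$ m/s. Then $\omega_1=4$, $\omega_2=2$ and $\Lambda=-2e^{-3\pi/16}\approx-1.11$.

**Proposition 2.** *If $\bar a_2=|\beta_c|+\hat M_\beta>\pi/2$, then for any positive speed there is an admissible initial state whose solution does not converge to the origin.*

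**Proof.** By symmetry, assume $\beta_c\le0$. If $\bar a_2\ge\pi$, then $(y,\tilde\beta_c)=(0,-\pi)$ is an admissible equilibrium. Otherwise, start from $\hat\beta_c=\hat M_\beta$ and $x=y/\Delta>|\tan\bar a_2|$. While $y>0$, the projection holds $\tilde\beta_c$ at $-\bar a_2$, and

$$\dot y=U\ell\,\big(x\,|\cos\bar a_2|-\sin\bar a_2\big)>0.$$

Hence $y$ increases for all time. ∎

These results leave two borderline situations undecided: $\bar a=\pi/2$, and rapidly varying speeds with $\cos^{3/2}\bar a\le\kappa<4$.

## 6 Extension to curved paths

For a curved path with zero along-track error, the model of Coates and Fossen (2025) adds $\omega_xz$ to (1) and $-\omega_xy$ to (2), where $\omega_x=-\dot\pi_h\sin\pi_v$. The proof of Theorem 1 uses the path only through $|\sin\pi_v|\le1$. Under Assumptions 1–4 it therefore applies unchanged whenever $\omega_x=0$, which includes horizontal curves and curves in a vertical plane.

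For general $\omega_x$, the new terms enter Lemma 1 through $d_1$ and $d_2$. Then (17) becomes

$$\dot W\le-\Big(\frac{\sigma_0}{1+W}-C_1|\omega_x|\Big)W$$

for a constant $C_1>0$. Fix $R>0$, and suppose that $|\omega_x|\le\sigma_0/(2C_1(1+R))$ along the motion. Every admissible solution with $W(t_0)<R$ then stays in $\{W<R\}$, and $W$ decays at the exponential rate $\sigma_0/(2(1+R))$ or faster. This gives their local result for small $|\omega_x|$ without a converse Lyapunov theorem.

## 7 Conclusions

One explicit Lyapunov function, applied to each channel and summed, proves USGES of the 3-D ALOS closed loop with ideal autopilots and constant crab angles. The proof requires estimation errors bounded below $\pi/2$ and positively bounded speeds that vary slowly or within an explicit range. These conditions are absent from the original statement, which fails without them. Finding the exact stability threshold for rapidly varying speeds remains open.
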